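\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\subG}{\mathsf{subG}}
\newcommand{\thetals}{\hat\theta^{\mathsf{ls}}}
\newcommand{\thetagls}{\hat\theta^{\mathsf{gls}}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Estimation of Monge Matrices via Haar Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H\"utter, Mao, Rigollet and Robeva showed that least squares estimates a Monge matrix in sub-Gaussian noise at the minimax rate, up to a logarithmic factor. We give a short, elementary proof of their risk bound. It rests on the observation that the mixed Haar coefficients of a Monge matrix all have the same sign, so that at each scale their $\ell^1$-norm is bounded by a single linear functional of norm one. The proof uses no spectral estimates, metric entropy or chaining, and it slightly improves the logarithmic factor. It also shows that least squares over pre-Monge matrices needs no prior bound on the variation, as those authors conjectured.
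\end{abstract}

\section{Introduction}

The \emph{increments} of a matrix $\theta\in\R^{n_1\times n_2}$ are the numbers
\begin{equation}\label{eq:inc}
\theta_{i,j}+\theta_{i',j'}-\theta_{i,j'}-\theta_{i',j},
\qquad 1\le i\le i'\le n_1,\quad 1\le j\le j'\le n_2 .
\end{equation}
The matrix is \emph{Monge} when none of its increments is positive, and \emph{anti-Monge} when none is negative. It is \emph{pre-Monge} or \emph{pre-anti-Monge} when the corresponding property holds after its rows and columns are reordered. The two conventions differ by a sign, and we work with anti-Monge matrices.

H\"utter, Mao, Rigollet and Robeva~\cite{HMRR} treated this structure, familiar from optimal transport and combinatorial optimization, as a shape constraint. Their main theorem~\cite[Theorem~1]{HMRR} bounds the error of the least-squares estimator of an anti-Monge matrix observed in sub-Gaussian noise. Its proof expands the noise in the singular vectors of the mixed difference operator, estimates trigonometric sums entry by entry, and then bounds the mixed differences of a weight matrix fitted to those estimates. This controls a Gaussian width. Talagrand's majorizing measure theorem, a generic chaining tail bound and Chatterjee's variational formula convert the width into a risk bound. We show that the theorem can be proved without any of these steps.

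\subsection{Block averages and Haar coefficients}

The idea is already visible for a nondecreasing vector. Cut it into blocks of equal length and take the differences of consecutive block averages. They are nonnegative, and every second one is, up to normalization, a Haar coefficient. The $\ell^1$-norm of the Haar coefficients at this scale is therefore at most the normalized difference between the last block and the first. That difference is a linear functional with the same norm as one Haar coefficient.

For an anti-Monge matrix, the four corner blocks take the place of the two end blocks. Hence an anti-Monge matrix that is close to the truth in Frobenius norm has Haar coefficients of small $\ell^1$-norm at every fine scale, and so it correlates little with the noise.

\subsection{Our contribution}

Theorem~\ref{thm:main} in Section~\ref{sec:monge} contains~\cite[Theorem~1]{HMRR} in full. It allows all dimensions and dependent sub-Gaussian noise, and it holds both with probability $1-e^{-n_1}$ and in expectation. The factor $\log(n_1)^{1/3}\log(n_2)^{2/3}$ of~\cite{HMRR}, where $n_1\ge n_2$, is lowered to $\log(n_2)$. The proof consists of the telescoping sum just described, one exponential moment and a few geometric series.

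Theorem~\ref{thm:perm} in Section~\ref{sec:per} follows from the same estimate and a union bound. It treats latent permutations and confirms the conjecture in~\cite[Section~3.1]{HMRR}. All proofs are in Section~\ref{sec:proofs}, and they invoke no result from the works cited below.

\subsection{Related work}

\paragraph{Shape-constrained estimation.}
The closest argument is that of~\cite{HMRR}, from which we keep two ideas. One is to separate low from high frequencies along a hyperbola. The other is to use the sign constraint to turn an $\ell^1$-norm into a linear functional, to which Cauchy--Schwarz applies. There the functional comes from the weight matrix, and its norm takes work to bound. Here there is one functional for each scale, and its norm is exactly one.

Fang, Guntuboyina and Sen~\cite{FGS} concurrently studied entirely monotone functions, which in two dimensions are anti-Monge and also nondecreasing in each variable. They bound the expected error under independent Gaussian noise, with the same exponent $2/3$, relying on metric entropy estimates for distribution functions~\cite{BGL}. For least squares penalized by the $\ell^1$-norm of the mixed differences, the projection argument of Ortelli and van de Geer~\cite{OvdG} gives the exponent $5/8$.

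\paragraph{Wavelet thresholding.}
It is classical that bounded variation controls wavelet coefficients in $\ell^1$ at each scale; see Donoho and Johnstone~\cite{DJ}. Tensor bases with a separate scale in each direction were used for estimation by Neumann and von Sachs~\cite{NvS} and Neumann~\cite{Neu}. Our scale-dependent thresholds are of the type introduced by Delyon and Juditsky~\cite{DeJu}. In those works the thresholds define the estimator, while here they serve only to analyze least squares. Lemma~\ref{lem:noise} combines two standard devices: a weighted sum over subsets, as in model selection~\cite{BM}, and Gaussian linearization of a squared norm, as in~\cite{HKZ}.

\paragraph{Latent permutation learning.}
A union bound over permutations is the usual way to analyze global least squares~\cite{FMR,HMRR}. For isotonic tensors with unknown permutations, Pananjady and Samworth~\cite{PS} handle the unrestricted estimator by way of a bounded one. We need no such intermediate estimator, because our main estimate holds around an arbitrary matrix.

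\medskip
\noindent\textbf{Notation.}
Throughout, $n_1\ge n_2$ and $N:=n_1n_2$. The trace inner product and its norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$, and $\bone_I$ is the indicator vector of a set $I$. We put $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The letter $C$ stands for a universal constant, not always the same one, and $a\lesssim b$ means $a\le Cb$.

\section{Anti-Monge matrix estimation}\label{sec:monge}

Let $\cM\subset\R^{n_1\times n_2}$ be the closed convex cone of anti-Monge matrices. For an arbitrary matrix $\theta$, let $V(\theta)$ be the largest absolute value of an increment~\eqref{eq:inc}. Permuting rows or columns does not change $V$. Since increments add up when a rectangle is subdivided,
\[
V(\theta)=\theta_{1,1}+\theta_{n_1,n_2}-\theta_{1,n_2}-\theta_{n_1,1}
\qquad\text{for }\theta\in\cM ,
\]
so on $\cM$ our $V$ is the variation used in~\cite{HMRR}.

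We write $\eps\sim\subG(\sigma^2)$ for a random matrix satisfying
\[
\E\, e^{\langle \eps,A\rangle}\le e^{\sigma^2\|A\|_F^2/2}
\qquad\text{for every }A\in\R^{n_1\times n_2}.
\]
Its entries may be dependent. Given $y=\theta^*+\eps$, the least-squares estimator is
\[
\thetals:=\argmin_{\theta\in\cM}\|y-\theta\|_F^2 .
\]

\begin{theorem}\label{thm:main}
If $\theta^*\in\cM$ and $\eps\sim\subG(\sigma^2)$, then
\[
\frac1{n_1n_2}\|\thetals-\theta^*\|_F^2\lesssim
\bigg[\frac{\sigma^2}{n_2}+\Big(\frac{\sigma^2V(\theta^*)}{n_1n_2}\Big)^{2/3}\log(n_2)\bigg]\wedge\sigma^2 ,
\]
both with probability at least $1-e^{-n_1}$ and in expectation.
\end{theorem}

As $\log(n_2)\le\log(n_1)^{1/3}\log(n_2)^{2/3}$, this implies~\cite[Theorem~1]{HMRR}. The rate is minimax optimal up to the factor $\log(n_2)$ by the lower bound~\cite[Theorem~2]{HMRR}, a direct application of Assouad's lemma that we do not revisit.

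\section{Pre-anti-Monge matrix estimation}\label{sec:per}

For a pair $\pi$ of row and column permutations, let $\cM(\pi)$ be the image of $\cM$ under $\pi$. Then $\bar\cM:=\bigcup_\pi\cM(\pi)$ is the set of pre-anti-Monge matrices. Given a closed set $\cK\subseteq\bar\cM$ and $y=\theta^*+\eps$, consider any measurable choice of
\[
\thetagls\in\argmin_{\theta\in\cK}\|y-\theta\|_F^2 .
\]

\begin{theorem}\label{thm:perm}
Let $n_1\ge2$, $\theta^*\in\cK$ and $\eps\sim\subG(\sigma^2)$. For every $u\ge0$, with probability at least $1-e^{-u}$,
\[
\frac1{n_1n_2}\|\thetagls-\theta^*\|_F^2\lesssim
\bigg(\bigg[\frac{\sigma^2\log(n_1)}{n_2}+\Big(\frac{\sigma^2V(\theta^*)}{n_1n_2}\Big)^{2/3}\log(n_2)\bigg]\wedge\sigma^2\bigg)
+\frac{\sigma^2u}{n_1n_2}.
\]
In expectation, the bound is valid without its last term.
\end{theorem}

The estimator of~\cite[Theorem~3]{HMRR} corresponds to $\cK=\{\theta\in\bar\cM:V(\theta)\le V_0\}$ with $V_0$ known. The choice $\cK=\bar\cM$ is the case conjectured there.

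For the confidence level $1-n_1^{-n_1}$ used in~\cite{HMRR}, take $u=n_1\log(n_1)$. The last term is then always absorbed by the square bracket, and it is also at most $\sigma^2$ when $n_2\ge\log(n_1)$. Some such condition is needed to keep the minimum with $\sigma^2$ at this confidence level. Indeed, for $n_2=1$ both estimators equal $y$, and under Gaussian noise the probability of an error above $C\sigma^2$ is only exponentially small in $n_1$.

\section{Proofs}\label{sec:proofs}

After dividing by $\sigma$, we may assume that $\sigma=1$.

\subsection{A structural lemma}\label{sec:haar}

In this subsection $n_1$ and $n_2$ are powers of two. For $s\in\{1,2,4,\dots,n_1/2\}$, cut $\{1,\dots,n_1\}$ into consecutive intervals $I_1,\dots,I_{n_1/s}$ of length $s$, and put
\[
g_{s,a}:=\frac{\bone_{I_{a+1}}-\bone_{I_a}}{\sqrt{2s}},\qquad 1\le a<n_1/s .
\]
The vectors $g_{s,a}$ with $a$ odd, together with a constant unit vector, form the orthonormal Haar basis of $\R^{n_1}$. Define $\tilde g_{r,b}\in\R^{n_2}$ likewise, from intervals $J_1,\dots,J_{n_2/r}$ of length $r$.

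The outer products of the two Haar bases form an orthonormal basis $\cH$ of $\R^{n_1\times n_2}$. It has $n_1+n_2-1$ elements with a constant factor. The others fall into the \emph{levels}
\[
\cH_{s,r}:=\{g_{s,a}\tilde g_{r,b}^\top: a,b\text{ odd}\},
\qquad\text{of size } d=\frac{N}{4sr}.
\]
Every size $d$ is a power of two. Since $d$ and $r$ determine $s$, at most $L:=\log_2(n_2)$ levels have a given size.

\begin{lemma}\label{lem:haar}
For every level $\cH_{s,r}$ of size $d$, every $\theta\in\cM$ and every $A\in\R^{n_1\times n_2}$,
\[
\sum_{h\in\cH_{s,r}}|\langle\theta,h\rangle|\le\|\theta-A\|_F+\frac{V(A)}4\sqrt{\frac Nd}.
\]
\end{lemma}

\begin{proof}
For all $a$ and $b$, odd or even, $\langle\theta,g_{s,a}\tilde g_{r,b}^\top\rangle$ is $\sqrt{sr}/2$ times the average of the increments~\eqref{eq:inc} over $(i,i',j,j')\in I_a\times I_{a+1}\times J_b\times J_{b+1}$. It is therefore nonnegative, and the sum in the lemma is at most $\langle\theta,G\rangle$, where
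\[
G:=\sum_{\text{all }a,b}g_{s,a}\tilde g_{r,b}^\top
=\frac{(\bone_{I_{n_1/s}}-\bone_{I_1})(\bone_{J_{n_2/r}}-\bone_{J_1})^\top}{2\sqrt{sr}} .
\]
Now $\|G\|_F=1$, and $\langle A,G\rangle$ is $\sqrt{sr}/2$ times an average of increments of $A$. Hence
\[
\langle\theta,G\rangle=\langle\theta-A,G\rangle+\langle A,G\rangle\le\|\theta-A\|_F+\frac{\sqrt{sr}}2\,V(A),
\]
which is the claim because $sr=N/(4d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $V:=V(\theta^*)$ and
\[
\rho_0:=n_1+(NV^2)^{1/3}\log(n_2),\qquad \rho:=\rho_0\wedge N .
\]
Then $\rho\ge n_1$, and the rate in Theorem~\ref{thm:main} is $\rho/N$. The following estimate is proved in Section~\ref{sec:pf-prop}.

\begin{proposition}\label{prop:sup}
Let $\theta^*\in\R^{n_1\times n_2}$ be arbitrary and let $\eps\sim\subG(1)$. There is a random variable $W\ge0$ with $\E\, e^{W/4}\le e^{C\rho}$ such that
\[
\langle\eps,\theta-\theta'\rangle\lesssim t\sqrt{W+\rho}+\rho
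\]
simultaneously for all $t\ge0$ and all $\theta,\theta'\in\cM$ within Frobenius distance $t$ of $\theta^*$.
\end{proposition}

Let $t:=\|\thetals-\theta^*\|_F$. Expanding $\|y-\thetals\|_F^2\le\|y-\theta^*\|_F^2$ and applying the proposition, we get
\[
t^2\le2\langle\eps,\thetals-\theta^*\rangle\lesssim t\sqrt{W+\rho}+\rho ,
\]
so $t^2\lesssim W+\rho$. For any random variable $T\ge0$, the inequalities of Markov and Jensen show that
\begin{equation}\label{eq:tail}
\E\, e^{T/4}\le e^{\alpha}
\quad\Longrightarrow\quad
\p\{T>4(\alpha+u)\}\le e^{-u}\ \text{ for all }u\ge0,\quad\text{and}\quad\E\, T\le4\alpha .
\end{equation}
Taking $T=W$ and $u=n_1\le\rho$ proves both assertions.\qed

\subsection{Proof of Proposition~\ref{prop:sup}}\label{sec:pf-prop}

The distribution of the noise enters only through the next lemma, proved in Section~\ref{sec:pf-noise}.

\begin{lemma}\label{lem:noise}
Let $\eps\sim\subG(1)$, let $h$ range over an orthonormal family of matrices, and fix numbers $\lambda_h\ge0$. Then
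\[
W:=\sum_h\big(|\langle\eps,h\rangle|-\lambda_h\big)_+^2
\qquad\text{satisfies}\qquad
\log\E\, e^{W/4}\le\sqrt2\,\sum_he^{-\lambda_h^2/4}.
\]
In particular, $\log\E\, e^{\|\eps\|_F^2/4}\le\sqrt2\,N$.
\end{lemma}

If $\rho=N$, the proposition holds with $W=\|\eps\|_F^2$ by Cauchy--Schwarz. It thus suffices to prove it with $\rho_0$ in place of $\rho$. Suppose first that $n_1$ and $n_2$ are powers of two. Below, $d$ always runs over powers of two.

\paragraph{Choosing the thresholds.}
Put $k:=1+(NV^2)^{1/3}$, so that $Lk\lesssim\rho_0$ and $V\sqrt{N/k}\le k$. For $h\in\cH$, let
\[
\lambda_h:=\begin{cases}
\sqrt{8\log(d/k)}&\text{if $h$ lies in a level of size $d>k$},\\
0&\text{otherwise},
\end{cases}
\]
and let $W$ be as in Lemma~\ref{lem:noise}. Then $\E\, e^{W/4}\le e^{C\rho_0}$, because
\[
\sum_{h\in\cH}e^{-\lambda_h^2/4}
\le2n_1+L\sum_{d\le k}d+L\sum_{d>k}d\,\Big(\frac kd\Big)^2
\le2n_1+4Lk\lesssim\rho_0 .
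\]

\paragraph{Bounding the inner product.}
Let $x_h:=\langle\theta-\theta',h\rangle$, so that $\sum_hx_h^2\le4t^2$. The inequality $|z|\le(|z|-\lambda)_++\lambda$ and Cauchy--Schwarz give
\[
\langle\eps,\theta-\theta'\rangle=\sum_{h\in\cH}\langle\eps,h\rangle x_h\le2t\sqrt W+\sum_{h\in\cH}\lambda_h|x_h| .
\]
On a level of size $d>k$ we have $\lambda_h\lesssim(d/k)^{1/5}$. Applying Lemma~\ref{lem:haar} to $\theta$ and to $\theta'$, with $A=\theta^*$, and summing two geometric series, we obtain
\[
\sum_{h\in\cH}\lambda_h|x_h|
\lesssim L\sum_{k<d\le N}\Big(\frac dk\Big)^{1/5}\bigg(t+V\sqrt{\frac Nd}\bigg)
\lesssim tLN^{1/5}+LV\sqrt{\frac Nk}
\lesssim t\sqrt{n_1}+Lk .
\]
The last step uses $LN^{1/5}\le n_1^{2/5}\log_2(n_1)\lesssim\sqrt{n_1}$. Since $n_1+Lk\lesssim\rho_0$, this proves the proposition for powers of two.

\paragraph{General dimensions.}
Let $m_i$ be the power of two in $[n_i,2n_i)$. Enlarge any $n_1\times n_2$ matrix $A$ to an $m_1\times m_2$ matrix $\bar A$ by duplicating its first $m_1-n_1$ rows and then its first $m_2-n_2$ columns, placing each copy next to its original. This map is linear, preserves $V$ and the anti-Monge property, and satisfies $\|\bar A\|_F\le2\|A\|_F$. Enlarge $\eps$ to $\eps^\circ$ by filling the new rows and columns with zeros instead. Then $\eps^\circ\sim\subG(1)$ and
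\[
\langle\eps,\theta-\theta'\rangle=\langle\eps^\circ,\bar\theta-\bar\theta'\rangle .
\]
Apply the case already proved to $\eps^\circ$, with center $\bar\theta^*$ and radius $2t$. Replacing $n_i$ by $m_i$ increases $\rho_0$ by at most a constant factor, so the proposition follows.\qed

\subsection{Proof of Lemma~\ref{lem:noise}}\label{sec:pf-noise}

Write $z_h:=\langle\eps,h\rangle$, and let $\xi_h$ be independent standard Gaussian variables, independent of $\eps$. For each fixed subset $S$ of the family,
\[
\E\exp\Big(\frac14\sum_{h\in S}z_h^2\Big)
=\E\exp\Big\langle\eps,\frac1{\sqrt2}\sum_{h\in S}\xi_hh\Big\rangle
\le\E\exp\Big(\frac14\sum_{h\in S}\xi_h^2\Big)=2^{|S|/2}.
\]
Here the first equality comes from integrating the middle term over $\xi$, and the inequality from integrating it over $\eps$. For the subset $S=\{h:|z_h|>\lambda_h\}$ we have $W\le\sum_{h\in S}(z_h^2-\lambda_h^2)$. Summing over all subsets therefore yields
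\[
\E\, e^{W/4}\le\sum_S\E\exp\Big(\frac14\sum_{h\in S}(z_h^2-\lambda_h^2)\Big)
\le\prod_h\big(1+\sqrt2\,e^{-\lambda_h^2/4}\big),
\]
and we conclude with $1+x\le e^x$. The last assertion is the case of a full basis with all $\lambda_h=0$.\qed

\subsection{Proof of Theorem~\ref{thm:perm}}

Put $t:=\|\thetagls-\theta^*\|_F$ and $R:=n_1\log(n_1)+(NV^2)^{1/3}\log(n_2)$, so that $\rho\lesssim R$. Since $\theta^*\in\cK$, we again have $t^2\le2\langle\eps,\thetagls-\theta^*\rangle$. In particular $t^2\le4\|\eps\|_F^2$, which settles the case $R\ge N$ by Lemma~\ref{lem:noise} and~\eqref{eq:tail}. Assume now that $R<N$.

Fix a pair of permutations $\pi$. Reordering rows and columns affects neither $V$ nor the sub-Gaussian condition. Hence Proposition~\ref{prop:sup} holds for $\cM(\pi)$ in place of $\cM$, with the same $\rho$ and a random variable $W_\pi$. Let $\theta^\pi$ be the point of $\cM(\pi)$ nearest to $\theta^*$. Write $\theta^\pi-\theta^*=\|\theta^\pi-\theta^*\|_F\,v_\pi$ for a deterministic matrix $v_\pi$ of norm one, and set
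\[
T:=\max_\pi\,\max\big\{W_\pi,\ \langle\eps,v_\pi\rangle^2\big\}.
\]
Bounding the maximum of the exponentials by their sum, and applying Lemma~\ref{lem:noise} to each singleton $\{v_\pi\}$ with threshold zero, we find
\[
\E\, e^{T/4}\le n_1!\,n_2!\,\big(e^{C\rho}+e^{\sqrt2}\big)\le e^{CR}.
\]

Now choose $\pi$ with $\thetagls\in\cM(\pi)$. Then $\|\theta^\pi-\theta^*\|_F\le t$ by the definition of $\theta^\pi$, so
\[
t^2\le2\langle\eps,\thetagls-\theta^\pi\rangle+2\langle\eps,\theta^\pi-\theta^*\rangle
\lesssim t\sqrt{T+\rho}+\rho .
\]
Thus $t^2\lesssim T+R$, and~\eqref{eq:tail} gives both assertions.\qed

\end{document}
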